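\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\norm}[1]{\lVert #1\rVert}
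\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\hinf}[1]{\norm{#1}_{\mathcal H_\infty}}

\title{Supervisory Switching Control in Logarithmic Time\\ for Every Feedback-Information Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the time that a supervisor needs to find, among $N$ candidates, the controller that matches an unknown partially observed linear plant, when the other candidates may destabilize it.
The best known bound, due to Sun and Jadbabaie, is $O(\alpha\log^2N\,\log(N/\delta))$ steps at confidence $1-\delta$.
Here $\alpha$ is the independence number of a feedback-information graph, and it can equal $N$.
In the same setting, we show that sampling controllers from a bank of Kalman likelihoods takes $O(m\log(2N/(m\delta)))$ steps, where $m=\min\{\dom,\,hd_u,\,\chi^2\}$.
In this expression $\dom\le2\alpha$ is the fractional domination number of the graph, $d_u$ is the input dimension, $h$ is the horizon over which the models are separated, and $\chi$ measures the controller gains.
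The last two terms do not involve the graph.
For fixed input dimension, horizon and signal-to-noise ratio, the worst-case bound therefore falls from $N\,\mathrm{polylog}(N)$ to $O(\log N)$.
The closed loop has finite $\mathcal L_2$-gain almost surely.
A lower bound against all switching rules shows that the joint dependence on $N$, $m$, $\delta$ and the signal-to-noise ratio is optimal up to universal constants.
\end{abstract}

\section{Introduction}
This paper concerns the sample complexity of supervisory switching control.
An unknown plant is one of $N$ known linear models, and a controller has been designed for each model.
A supervisor watches the outputs and decides which controller to place in the loop.
It must find the right one along a single trajectory, although a wrong choice may make the state grow exponentially.
The classical theory of estimator-based supervision~\cite{morse,anderson} proves stability for such schemes, but does not bound the time needed to find the matching controller.

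Sun and Jadbabaie gave finite-time bounds for partially observed plants, first of order $N^2$~\cite{sj24} and then of order $N\log^2N$~\cite{sj26a}.
Their latest work~\cite{sj26b} tests several models on the same data.
It draws an edge $j\to i$ when a certain moment test can evaluate model $i$ while controller $j$ is active, and runs a bandit algorithm on the resulting graph.
Apart from an observer burn-in, its main theorem identifies the matching controller with probability $1-\delta$ in
\begin{equation}\label{eq:old}
O\big(\alpha\,hn_0\,\log^2N\,\log(N/\delta)\big)
\end{equation}
steps.
Here $\alpha$ is the independence number of the graph, $h$ is the separation horizon, and $n_0$ is an inverse signal-to-noise ratio.
To our knowledge this is the best bound for the problem.
It can be superlinear in $N$ even for scalar plants.

We show that the graph understates what the data reveal.
The excitation that a controller delivers to the plant, and the direction in which a wrong model differs from the plant, both lie in a space of dimension $hd_u$.
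When $N$ is much larger than $hd_u$, it is therefore impossible for each controller to expose its own model and no other.
A controller drawn from any distribution over the wrong models must expose, on average, a fraction $\Omega(1/(hd_u))$ of that distribution.
Which models it exposes depends on the unknown plant, so a graph computed in advance need not record them.
A likelihood ratio uses this information automatically.

The supervisor is assembled from known parts: a bank of Kalman filters~\cite{magill} and sampling from a tempered posterior, which has been analyzed in reinforcement learning~\cite{az} and in fully observed multi-model control~\cite{mhj}.
The analysis borrows the virtual reference of unfalsified control~\cite{safonov,baldi} and adapts a rank argument from linear bandits~\cite{rvr}.
What is new is the proof that separation of the \emph{matched} loops alone gives the bounds below.
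Appendix~\ref{sec:related} discusses further literature.

\paragraph{Contributions.}
We give a supervisor that, with probability $1-\delta$, uses only the matching controller after
\begin{equation}\label{eq:new}
O\Big(m\,hn_0\log\frac{2N}{m\delta}\Big)\ \text{steps},\qquad m=\min\{\dom,\ hd_u,\ \chi^2\}\le2\alpha .
\end{equation}
Compared with~\eqref{eq:old}, this removes the factor $\log^2N$ and replaces $\alpha$ by a quantity that can be smaller by a factor of order $N$.
\begin{enumerate}[wide,labelindent=3pt,label=\arabic*),itemsep=2pt]
\item Section~\ref{sec:criterion} bounds the rate at which the likelihood of a wrong model decays under an arbitrary active controller (Proposition~\ref{prop:eval}).
The bounds hold for every past trajectory, and two of them require nothing of the mismatched loops beyond Assumption~\ref{as:main}.
\item Section~\ref{sec:main} presents the supervisor and proves~\eqref{eq:new} for all $\delta$ at once (Theorem~\ref{thm:upper}).
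The gain is finite with probability one.
With probability $1-\delta$ its transient constant is polynomial in $N/\delta$ when the other parameters are fixed, whereas the constant in~\cite{sj26b} is exponential in~\eqref{eq:old}.
\item Theorem~\ref{thm:lower} gives matching lower bounds.
Appendix~\ref{sec:example} gives scalar plants for which~\eqref{eq:old} is of order $N\log^3N$ and~\eqref{eq:new} is of order $\log N$.
\end{enumerate}

\section{Problem settings}\label{sec:setting}
We work in the setting of~\cite{sj26b}.
There are $N\ge2$ models, and the true plant has unknown index $i_\star$.
Model $i$ is
\[
x_{t+1}=A_ix_t+B_i\bar u_t+w_t,\qquad y_t=C_ix_t+\eta_t,\qquad x_0=0,
\]
with input $\bar u_t\in\RR^{d_u}$.
While controller $j$ is active, the input is generated by
\[
\check x_{t+1}=\check A_j\check x_t+\check B_jy_t,\qquad \bar u_t=\check C_j\check x_t+\check D_jy_t+u_t .
\]
The controllers share the state $\check x_t$, and $\check x_0=0$.
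The variables $w_t\sim\cN(0,\sigma_w^2I)$, $\eta_t\sim\cN(0,\sigma_\eta^2I)$ and $u_t\sim\cN(0,\sigma_u^2I)$ are all independent, and $\sigma_\eta,\sigma_u>0$.
The supervisor sees the outputs and the past values of the exploratory signal $u$.
Its only action is to choose the active controller.

With $\xi_t=(x_t,\check x_t)$, the loop $M_{[i,j]}$ formed by model $i$ and controller $j$ is
\[
\xi_{t+1}=A_{[i,j]}\xi_t+B_{[i,j]}u_t+\omega_t,\qquad y_t=C_{[i,j]}\xi_t+\eta_t,\qquad
\omega_t=(w_t+B_i\check D_j\eta_t,\ \check B_j\eta_t).
\]
Let $G_{[i,j]}$ be the matrix $[CA^{h-1}B,\dots,CAB,CB]$ of this loop.
Write $\hinf{C,A,B}=\sup_{|z|=1}\opnorm{C(zI-A)^{-1}B}$.

\begin{assumption}[{\cite[Assumption 1]{sj26b}}]\label{as:main}
Each matched loop $M_{[j,j]}$ is observable and stable, and its norms $\hinf{C,A,B}$ and $\hinf{C,A,I}$ are at most $\Lambda$.
For all $i\ne j$, $\opnorm{G_{[i,j]}-G_{[j,j]}}>\gamma$, where $\gamma>0$.
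\end{assumption}

\begin{definition}[after {\cite[Definitions 2 and 3]{sj26b}}]\label{def:graph}
A \emph{feedback-information graph} is a directed graph on $[N]$ that contains all self-loops and has the following property.
For each edge $j\to i$ and each $k\ne i$, there is a unit vector $a$ with
\[
\norm{a^\top(G_{[k,j]}-G_{[i,j]})}>\gamma,\qquad \sum_{s=0}^h\norm{a^\top C_{[i,j]}A_{[i,j]}^s}^2\le\Lambda^2 .
\]
\end{definition}
Self-loops have this property by Assumption~\ref{as:main} and Parseval's identity.
We fix any such graph.
It may be the graph of~\cite{sj26b}, or it may consist of self-loops only.

Let $\sigma_\omega^2I$ bound the covariance of $\omega_t$ in the loops $M_{[i,j]}$ with $j\to i$.
Let $\sigma_r^2I$ bound the error covariances $\Sigma_{i,t}$ of the Kalman predictors in Section~\ref{sec:kalman}.
Such a bound exists because observability of $M_{[i,i]}$ implies that of $(C_i,A_i)$.
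Set
\[
\sigma^2=\Lambda^2(\sigma_r^2+\sigma_\omega^2)+\sigma_\eta^2,\qquad n_0=\Big\lceil\frac{\sigma^2}{\sigma_u^2\gamma^2}\Big\rceil .
\]

\begin{remark}
These are the constants of~\cite{sj26b}, with three clarifications.
First, we spell out both $\mathcal H_\infty$ bounds; the one on $\hinf{C,A,I}$ is what gives the self-loops in~\cite[Remark 1]{sj26b}.
Second, that paper denotes the closed-loop disturbance by $w_t$, while we keep track of the measurement noise that passes through the controller. This is why $\sigma_\omega$ stands in place of $\sigma_w$, and why $\eta_t$ appears in our gain bound.
Third, $\sigma_r$ there bounds the error of an observer after a burn-in. Any such bound is valid here, because the Kalman predictor minimizes the error covariance and $\Sigma_{i,t}$ is nondecreasing in $t$.
\end{remark}

Appendix~\ref{sec:prelim} collects the remaining notation and three lemmas.

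\section{Likelihood-based evaluation criterion}\label{sec:criterion}
We score every model by its likelihood at every step.
The first part below defines the score.
The second part introduces a residual that is used only in the analysis.

\subsection{Part 1: State estimation via Kalman filters}\label{sec:kalman}
For each model $i$, start from $\hat x_{i,0}=0$, $\Sigma_{i,0}=0$, $W_{i,0}=1$, and compute
\begin{equation}\label{eq:kalman}
\begin{aligned}
V_{i,t}&=C_i\Sigma_{i,t}C_i^\top+\sigma_\eta^2I,\qquad F_{i,t}=A_i\Sigma_{i,t}C_i^\top V_{i,t}^{-1},\\
\hat x_{i,t+1}&=A_i\hat x_{i,t}+B_i\bar u_t+F_{i,t}(y_t-C_i\hat x_{i,t}),\\
\Sigma_{i,t+1}&=A_i\Sigma_{i,t}A_i^\top+\sigma_w^2I-F_{i,t}V_{i,t}F_{i,t}^\top,\\
W_{i,t+1}&=W_{i,t}\,\varphi(y_t-C_i\hat x_{i,t};V_{i,t}),
\end{aligned}
\end{equation}
where $\varphi(\cdot\,;V)$ is the density of $\cN(0,V)$.
The filters are driven by the total input $\bar u_t$, so they are not restarted at a switch.

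Let $\cF_t$ be generated by $(y_s,u_s)_{s<t}$ and the switching decisions up to and including time $t$.
We use the standard theorem on Kalman filtering under feedback~\cite[Chapter 7]{kv}: if model $i$ is true and the inputs depend causally on the outputs and on independent randomness, then $x_t$ given $\cF_t$ has law $\cN(\hat x_{i,t},\Sigma_{i,t})$.
Hence $W_{i,t}$ is the likelihood of model $i$, up to a factor common to all models.
We track
\[
\phi_{i,t}=\sqrt{W_{i,t}/W_{i_\star,t}} .
\]

\subsection{Part 2: Residuals filtered by the matched loop}\label{sec:residual}
Consider a window of $n$ steps.
Let $\cP_i$ and $\cK_j$ be the $n\times n$ block lower-triangular Toeplitz matrices of the impulse responses of model $i$ and controller $j$.
The diagonal blocks of $\cP_i$ vanish, so we can define
\[
\cS_{ij}=(I-\cP_i\cK_j)^{-1},\qquad \cR_{ij}=(I-\cK_j\cP_i)^{-1},\qquad \cG_{ij}=\cS_{ij}\cP_i=\cP_i\cR_{ij}.
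\]
The matrix $\cG_{ij}$ maps $u$ to $y$ in $M_{[i,j]}$.

To test model $i$ under controller $j$, we multiply its open-loop prediction error by $\cS_{ii}$.
That is, we use the controller designed for model $i$, whether or not it is active.
If model $i$ is true, the result is the noise of the stable loop $M_{[i,i]}$, and is small.
Otherwise the result depends on the exploratory signal through the matrix
\begin{equation}\label{eq:D}
D_{ij}=\underbrace{\cS_{ii}(\cP_{i_\star}-\cP_i)}_{\text{free of }j}\ \underbrace{\cR_{i_\star j}}_{\text{free of }i}.
\end{equation}
Assumption~\ref{as:main} says that $D_{ii}$ is large.
The product form of~\eqref{eq:D} then forces many other $D_{ij}$ to be large.
If the controllers have moderate gains, all of them are large.
We measure the gains by
\[
\kappa=\max_{i,j}\opnorm{\cK_i-\cK_j}\quad\text{for }n=h+1,\qquad \chi=1+\kappa(\Lambda+\gamma).
\]

\subsection{Guarantees for the criterion}

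\begin{proposition}\label{prop:eval}
Let Assumption~\ref{as:main} hold and let $\tau\ge h+n_0$.
There are deterministic numbers $c_{ij}\in[0,1]$, for $i\ne i_\star$ and $j\in[N]$, such that holding controller $j$ for $\tau$ steps from any time $t$ gives
\begin{equation}\label{eq:contract}
\EE[\phi_{i,t+\tau}\mid\cF_t]\le(1-c_{ij}/20)\,\phi_{i,t}.
\end{equation}
They have the following properties.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $c_{ii}=c_{ii_\star}=1$.
\item Every probability distribution $p$ on $[N]\setminus\{i_\star\}$ satisfies $\displaystyle\sum_{i,j}p_ip_jc_{ij}\ge\frac1{4\min\{N,hd_u\}}$.
\item If $\tau\ge2hn_0$, then $c_{ij}\ge1/\chi^2$ for all pairs, and $c_{ij}=1$ whenever $j\to i$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:proof-eval}.
The episode length does not depend on $N$, because evidence accumulates across episodes and no union bound is taken within one.

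\section{Main algorithm and performance guarantees}\label{sec:main}
The graph enters the algorithm only through a linear program.

\begin{definition}
The \emph{fractional domination number} of the graph is
\[
\dom=\min\Big\{\sum_jz_j:\ z\ge0,\ \sum_{j:\,j\to i}z_j\ge1\text{ for all }i\Big\}.
\]
We write $\pi=z/\dom$ for a minimizer $z$.
\end{definition}
One has $1\le\dom\le\min\{N,2\alpha\}$ (Lemma~\ref{lem:dom}).
The gap can be large: a star has $\dom=1$ and $\alpha=N-1$.

Algorithm~\ref{alg:main} samples a controller in proportion to the square root of its model's likelihood.
It also explores with $\pi$, at a rate that vanishes as one model comes to dominate.
It takes neither a confidence level nor a time horizon as input.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Models and controllers, episode length $\tau$, distribution $\pi$.}
\For{$\ell=0,1,2,\dots$}{
Set $p_{\ell,i}=\sqrt{W_{i,\ell\tau}}\big/\sum_k\sqrt{W_{k,\ell\tau}}$ for all $i$.\;
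Set $\epsilon_\ell=\min\{\frac12,\,1-\max_ip_{\ell,i}\}$ and $q_\ell=(1-\epsilon_\ell)p_\ell+\epsilon_\ell\pi$.\;
Draw $j_\ell\sim q_\ell$ and hold controller $j_\ell$ for $\tau$ steps, updating all filters by~\eqref{eq:kalman}.\;
}
\caption{Likelihood sampling for supervisory switching control}\label{alg:main}
\end{algorithm}

Let $L_\star$ be the least $L$ such that $j_\ell=i_\star$ for all $\ell\ge L$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:main} hold, and take either
\[
\tau=2hn_0,\quad m=\min\{\dom,hd_u,\chi^2\},\qquad\text{or}\qquad \tau=h+n_0,\quad m=\min\{N,hd_u\}.
\]
Then Algorithm~\ref{alg:main} has the following properties for every $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Let $L=\lceil240\,m\log(160N/(m\delta))\rceil$.
With probability at least $1-\delta$, we have $L_\star\le L$, and $i_\star$ is the unique maximizer of $W_{i,L\tau}$.
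\item Let $\hat L$ be the first $\ell$ at which some $\hat\imath$ satisfies $W_{\hat\imath,\ell\tau}\ge(N/\delta)W_{k,\ell\tau}$ for all $k\ne\hat\imath$.
Then $\PP(\hat\imath\ne i_\star)\le\delta$ and
\[
\EE\hat L\le480\,m\log(1+N/m)+80\log(1/\delta).
\]
\item Almost surely, $L_\star<\infty$ and, with $\zeta_t=(u_t,w_t,\eta_t)$, every $T>\tau L_\star$ satisfies
\[
\sum_{t=1}^T\norm{x_t}^2\le C_0\sum_{t<\tau L_\star}\norm{\zeta_t}^2+C_1\sum_{\tau L_\star\le t<T}\norm{\zeta_t}^2 .
\]
Here $C_0=(1+2\Gamma^2)R_2^2R_1^{2\tau L_\star}$ and $C_1=2\Gamma^2R_2^2$, where $\Gamma=\sum_{s\ge0}\opnorm{A_{[i_\star,i_\star]}^s}$, $R_1=\max\{2,\max_j\opnorm{A_{[i_\star,j]}}\}$, and $R_2$ bounds the norms of the maps $\zeta_t\mapsto B_{[i_\star,j]}u_t+\omega_t$.
\end{enumerate}
If $\dom$ is replaced by $N$ in the definition of $m$, the same holds for any distribution $\pi$.
\end{theorem}

\begin{proof}[Proof outline]
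Let $\Phi_\ell=\sum_{i\ne i_\star}\phi_{i,\ell\tau}$.
Proposition~\ref{prop:eval} shows that an episode reduces $\Phi_\ell$ in expectation by a constant times $\max\{\Phi_\ell/m,\ \Phi_\ell/(1+\Phi_\ell)\}$.
The first term brings $\Phi_\ell$ from $N$ down to $m$, and the second takes over from there.
The second term also dominates the probability of drawing a wrong controller.
So the expected number of all future mistakes is $O(\Phi_\ell)$.
Appendix~\ref{sec:proof-upper} gives the full proof.
\end{proof}

The first choice of $\tau$ gives~\eqref{eq:new}.
The second gives $O(d_uh(h+n_0)\log(N/\delta))$ steps.
When $n_0\ge h$, the better of the two is
\[
O\big(\min\{\alpha,d_u,\chi^2\}\,hn_0\log(N/\delta)\big).
\]
In that regime the bound for a single-input plant with any graph is smaller than~\eqref{eq:old} for a complete graph.

The next theorem shows that the factor $m$ is necessary.
Call a supervisor \emph{$\delta$-correct} if, for every $i_\star$, it names a controller equal to the matching one with probability at least $1-\delta$.
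It may be randomized and may switch at every step.
At time $t$ it knows $y_0,\dots,y_t$ and $u_0,\dots,u_{t-1}$.

\begin{theorem}\label{thm:lower}
Let $2\le m\le N$ be integers, $0<\gamma\le1$ and $0<\delta\le2^{-9}$.
There are instances satisfying Assumption~\ref{as:main}, with $\alpha=\dom=m$, of the following two kinds.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The first has $h=2$, $hd_u\le3m$, $\chi^2\le25m$ and $n_0\asymp\gamma^{-2}$.
A $\delta$-correct supervisor that answers at a fixed time $T$, or at a stopping time $\mathsf T$, satisfies respectively
\[
T\gtrsim mn_0\log\frac N{m\delta},\qquad
\max_{i_\star}\EE\,\mathsf T\gtrsim n_0\Big(m\log\big(1+\tfrac Nm\big)+\log\tfrac1\delta\Big).
\]
\item The second has any prescribed $h\ge2$ and $n_0\asymp h\gamma^{-2}$, and only the matching controller is stabilizing.
A $\delta$-correct supervisor that answers at a fixed time $T$ satisfies
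\[
T\gtrsim\min\Big\{m\,hn_0\log\frac N{m\delta},\ \sqrt{N/m}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proof-lower}.
In part (a), all three of $\dom$, $hd_u$ and $\chi^2$ are $O(m)$ at once.
Thus, for $h=2$, Theorem~\ref{thm:upper}(a) and (b) are minimax optimal up to universal constants, whichever term attains the minimum.
Part (b) shows that, for large $N$, the graph bound also has the right dependence on $h$.

\section{Conclusion}
Under Assumption~\ref{as:main}, the matching controller can be found in time logarithmic in $N$, for fixed $h$ and $n_0$, as soon as one of three quantities is bounded: the fractional domination number, the input dimension, or the gain parameter $\chi$.
A cost linear in $N$ requires all three to be large.

Some questions remain.
We have not shown that the dependence on $h$ in the two graph-free bounds is optimal, nor that the constant $C_0$ is.
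The lower bounds use $N+1$ outputs, so better rates may hold when there are few outputs.
Finally, the likelihood criterion relies on the Gaussian noise model more heavily than a moment test does, and we have not treated plants outside the candidate set.

\appendix

\section{Additional related work}\label{sec:related}
\paragraph{Classical multiple-model methods.}
Weighting Kalman filters by their likelihoods goes back to Magill~\cite{magill}.
Unfalsified control~\cite{safonov} evaluates an inactive controller by reconstructing the reference that would have produced the data, and Baldi et al.~\cite{baldi} feed this reference to the nominal matched loop.
The residual of Section~\ref{sec:residual} is a stochastic version of their construction.
The stopping rule in Theorem~\ref{thm:upper}(b) is the sequential likelihood-ratio test for several hypotheses~\cite{armitage}.

\paragraph{Learning-based control.}
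The algorithm closest to ours is that of Muehlebach, He and Jordan~\cite{mhj}.
It samples models by exponential weights and has regret logarithmic in their number.
It observes the full state, and persistence of excitation is an assumption of its analysis.
Here the corresponding property is derived, for partial observations, in Proposition~\ref{prop:eval}.
Identification from a finite set with full state observation is studied in~\cite{ci} for Gaussian inputs and in~\cite{cji} for designed inputs.
Regret bounds for switching among controllers appear in~\cite{li,nii}.
Combining Hellinger contraction with a decoupling inequality is an established way to analyze posterior sampling~\cite{az}.

\paragraph{Bandits with side observations.}
Exploring with the solution of a covering linear program is an idea of Mannor and Shamir~\cite{ms}.
Rates of the form $m\log(N/m)$ were found for graph feedback by Chen, He and Zhang~\cite{chz} and by Eldowa et al.~\cite{eldowa}.
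Like~\cite{chz}, our lower bound uses a union of cliques and compares a null instance with a mixture.
Bandit lower bounds do not transfer directly, since a missing edge here does not mean that no information is obtained.

\section{Mathematical preliminaries}\label{sec:prelim}
\subsection*{Notation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\norm\cdot_F$ is the Frobenius norm.
The Bhattacharyya coefficient of two laws is $\BC(Q,Q')=\int\sqrt{dQ\,dQ'}$.
It is symmetric, is at most $1$, and cannot decrease when the same, possibly random, map is applied to both laws.
We use two standard Gaussian integrals (see~\cite{kailath} for the first).
For $\Omega\succ0$, $M\succeq0$ and $X\sim\cN(\mu,\Psi)$,
\begin{align}
\BC\big(\cN(0,I),\cN(\mu,\Omega)\big)&=\frac{\det(\Omega)^{1/4}}{\det((I+\Omega)/2)^{1/2}}\exp\Big(-\tfrac14\mu^\top(I+\Omega)^{-1}\mu\Big),\label{eq:gauss1}\\
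\EE\exp(-\tfrac12X^\top MX)&\le\det(I+\Psi M)^{-1/2}.\label{eq:gauss2}
\end{align}
We also use that any finite Toeplitz matrix of a stable system has operator norm at most the $\mathcal H_\infty$ norm of the system.

\subsection*{Technical lemmas}
The first lemma needs a noise bound under only one of the two hypotheses.
This is what makes the criterion insensitive to instability.

\begin{lemma}\label{lem:gauss}
Let $U\sim\cN(0,\sigma_u^2I)$.
Let $Q$ be the law of $(U,V)$ and $Q'$ the law of $(U,DU+V')$, where $V$ and $V'$ are Gaussian and independent of $U$.
If $V$ has mean zero and covariance at most $s^2I$, then, whatever the mean and covariance of $V'$,
\[
\BC(Q,Q')\le\Big(1+\frac{\sigma_u^2\norm D_F^2}{2s^2}\Big)^{-1/4}.
\]
\end{lemma}
\begin{proof}
Under both laws, add independent Gaussian noise of covariance $s^2I-\mathrm{Cov}(V)$ to the second component and divide it by $s$.
This cannot decrease $\BC$.
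Given $U$, the two laws are now $\cN(0,I)$ and $\cN(DU/s+\mu,\Omega)$ for some $\mu$ and $\Omega$.
If $\Omega$ is singular, then $\BC=0$.
Otherwise put $H=\sigma_u^2DD^\top/(2s^2)$.
Apply~\eqref{eq:gauss1} given $U$, and then~\eqref{eq:gauss2} with $\Psi=2H$ and $M=\frac12(I+\Omega)^{-1}$.
This gives
\[
\BC(Q,Q')\le\frac{\det(\Omega)^{1/4}}{\det((I+H+\Omega)/2)^{1/2}}\le\det(I+H)^{-1/4}\le(1+\mathrm{tr}\,H)^{-1/4}.
\]
The middle inequality is the concavity of $\log\det$, applied to $I+H$ and $\Omega$.
\end{proof}

Without the truncation at $1$, the next lemma is the trace--rank inequality used in~\cite{rvr}.
We need the truncation because one episode can remove no more than the whole weight of a model.

\begin{lemma}\label{lem:rank}
Let $M$ be a real square matrix with unit diagonal and rank at most $d$.
Every probability vector $p$ satisfies $\sum_{i,j}p_ip_j\min\{1,M_{ij}^2\}\ge1/(4d)$.
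\end{lemma}
\begin{proof}
Draw $I_1,\dots,I_{2d}$ independently from $p$.
The matrix $M'=(M_{I_aI_b})_{a,b}$ has unit diagonal and rank at most $d$.
Let $X$ count its off-diagonal entries of absolute value greater than $1$, and let $Y$ be the sum of the squares of its other off-diagonal entries.
For each entry $(a,b)$ counted by $X$, delete row $a$ and column $a$.
The remaining principal submatrix $M''$ has order at least $2d-X$, so its kernel has dimension at least $d-X$.
On this kernel $I-M''$ is the identity.
Hence $Y\ge\norm{I-M''}_F^2\ge d-X$, and
\[
d\le\EE[X+Y]=2d(2d-1)\sum_{i,j}p_ip_j\min\{1,M_{ij}^2\}.\qedhere
\]
\end{proof}

The last lemma is known~\cite{hlnt}, and we include its short proof.

\begin{lemma}\label{lem:dom}
A directed graph on $[N]$ with all self-loops satisfies $1\le\dom\le\min\{N,2\alpha\}$.
\end{lemma}
\begin{proof}
The bounds $1\le\dom\le N$ are immediate.
By duality, there is $z\ge0$ with $\sum_iz_i=\dom$ and $\sum_{i:\,j\to i}z_i\le1$ for all $j$.
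The Motzkin--Straus inequality~\cite{motzkin} states that $\sum_iz_i^2+2\sum_{\{i,j\}}z_iz_j\ge(\sum_iz_i)^2/\alpha$, where the second sum runs over unordered pairs of distinct adjacent vertices.
Therefore $\dom\ge\sum_jz_j\sum_{i:\,j\to i}z_i\ge\dom^2/(2\alpha)$.
\end{proof}

\section{A scalar example}\label{sec:example}
Take $A_i=i$, $B_i=C_i=1$ and the static controllers $\check D_j=-j$.
Let $\sigma_u=\sigma_w=1$ and $\sigma_\eta=1/N$.
Then $A_{[i,j]}=i-j$, so no mismatched loop is stable.
For $h=2$ we have $G_{[i,j]}=[\,i-j,\ 1\,]$, and Assumption~\ref{as:main} holds with $\gamma=1/2$ and $\Lambda=1$.
Since $\omega_t=w_t-j\eta_t$, we can take $\sigma_\omega^2=2$.
The predictor $iy_t+\bar u_t$ has error $w_t-i\eta_t$, so we can take $\sigma_r^2=2$.
Hence $n_0\le17$.

An edge $j\to i$ requires $1+(i-j)^2+(i-j)^4\le\Lambda^2$.
The graph therefore has only self-loops, and~\eqref{eq:old} is of order $N\log^2N\log(N/\delta)$.
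A larger $\Lambda$ does not help, because then $\alpha\ge N/(1+\sqrt\Lambda)$ and $n_0\ge\Lambda^2$.
In contrast, $hd_u=2$, and Theorem~\ref{thm:upper} gives $O(\log(N/\delta))$ steps with a universal constant.

\section{Proof of Proposition~\ref{prop:eval}}\label{sec:proof-eval}
Write $k=i_\star$ and fix $i\ne k$.

\subsection{The law of one window}
Condition on $\cF_t$ and hold controller $j$ at times $t,\dots,t+n-1$.
Stack the signals of this window in increasing time order as $Y$, $U$ and $\bar U$.
Under any model $l$,
\begin{equation}\label{eq:window}
Y=\cP_l\bar U+\mu_l+Z_l,\qquad \bar U=\cK_jY+U+v .
\end{equation}
Here $\mu_l=(C_lA_l^s\hat x_{l,t})_{s<n}$ and the free response $v$ of the controller are $\cF_t$-measurable.
The vector $Z_l$ is linear in $x_t-\hat x_{l,t}$ and in the noises $w,\eta$ of the window.
It is thus a centered Gaussian vector independent of $U$.

Let $Q_l$ be the law of $(U,Y)$ defined by~\eqref{eq:window}; it is defined for every history.
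Its density is $W_{l,t+n}/W_{l,t}$ times the density of $U$.
Therefore
\begin{equation}\label{eq:bc}
\EE[\phi_{i,t+n}\mid\cF_t]=\phi_{i,t}\,\BC(Q_i,Q_k).
\end{equation}
The open-loop error $\widetilde Y=Y-\cP_i\bar U-\mu_i$ is a function of $(U,Y)$.
Under $Q_i$ it equals $Z_i$.
Under $Q_k$ we have $\bar U=\cR_{kj}(U+v+\cK_j(\mu_k+Z_k))$, so
\begin{equation}\label{eq:alt}
\widetilde Y=(\cP_k-\cP_i)\cR_{kj}U+(\text{a Gaussian vector independent of }U).
\end{equation}

We record two facts, valid for any controller index $l$.
First,
\begin{equation}\label{eq:resolvent}
\cG_{kl}-\cG_{il}=\cS_{il}\big[(I-\cP_i\cK_l)\cP_k-\cP_i(I-\cK_l\cP_k)\big]\cR_{kl}=\cS_{il}(\cP_k-\cP_i)\cR_{kl}.
\end{equation}
Second, $\cS_{il}Z_i$ solves $Y'=\cP_i\cK_lY'+Z_i$.
It is therefore the output of $M_{[i,l]}$ with $u=0$ and initial state $e=(x_t-\hat x_{i,t},0)$.
With $(C,A)=(C_{[i,l]},A_{[i,l]})$ and the disturbance $\omega$ of that loop, its block $s$ is
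\begin{equation}\label{eq:noise}
CA^se+\sum_{r=1}^sCA^{r-1}\omega_{t+s-r}+\eta_{t+s}.
\end{equation}

\subsection{Bounds that do not use the graph}
\paragraph{Step 1: A bound for every pair.}
Take $l=i$ in~\eqref{eq:noise}.
The matrices that act on $e$ and on the stacked $\omega$ are submatrices of a Toeplitz matrix of $(C,A,I)$, so their norms are at most $\Lambda$.
Also, $e$ is independent of $(\omega,\eta)$.
Hence
\[
\opnorm{\mathrm{Cov}(\cS_{ii}Z_i)}\le\Lambda^2\sigma_r^2+(\Lambda\sigma_\omega+\sigma_\eta)^2\le2\sigma^2 .
\]
By~\eqref{eq:alt}, Lemma~\ref{lem:gauss} applies to $(U,\cS_{ii}\widetilde Y)$ with the matrix $D_{ij}$ of~\eqref{eq:D}.
It gives
\[
\BC(Q_i,Q_k)\le\big(1+\sigma_u^2\norm{D_{ij}}_F^2/(4\sigma^2)\big)^{-1/4}.
\]

The matrix $D_{ij}$ is block Toeplitz and strictly lower triangular.
Its block $D_{ij}[s]$ on the $s$th subdiagonal does not depend on $n$.
Define
\[
\Delta_{ij}=[D_{ij}[h],\dots,D_{ij}[1]],\qquad \rho_{ij}=\frac{\tau-h}{n_0}\cdot\frac{\norm{\Delta_{ij}}_F^2}{\gamma^2}.
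\]
For $n=\tau$, each block of $\Delta_{ij}$ occurs at least $\tau-h$ times in $D_{ij}$.
Since $\sigma_u^2/\sigma^2\ge1/(n_0\gamma^2)$,
\begin{equation}\label{eq:pair}
\BC(Q_i,Q_k)\le(1+\rho_{ij}/4)^{-1/4}\le1-\min\{1,\rho_{ij}\}/20 .
\end{equation}
The last step holds because $1-(1+\rho/4)^{-1/4}$ is concave, increasing, zero at $0$, and larger than $1/20$ at $1$.
By~\eqref{eq:bc}, inequality~\eqref{eq:contract} holds with $c_{ij}=\min\{1,\rho_{ij}\}$.
We use this value, except for the pairs where we show below that $c_{ij}=1$ is valid.

\paragraph{Step 2: Property (a).}
By~\eqref{eq:resolvent}, $D_{ii}=\cG_{ki}-\cG_{ii}$.
So $\Delta_{ii}=G_{[k,i]}-G_{[i,i]}$ has operator norm greater than $\gamma$, and $c_{ii}=1$.
The derivation of~\eqref{eq:pair} applies to any ordered pair of distinct models, and $\BC$ is symmetric.
Exchanging $i$ and $k$ thus shows that $\BC(Q_i,Q_k)\le19/20$ when $j=k$.
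We set $c_{ik}=1$.

\paragraph{Step 3: Property (b).}
Take $n=h+1$.
The last block row of $\cS_{ii}(\cP_k-\cP_i)$ has the form $[E_i,0]$, where $E_i$ has $hd_u$ columns.
Let $\widetilde\cR_j$ be the leading $h\times h$ block submatrix of $\cR_{kj}$.
Then $\Delta_{ij}=E_i\widetilde\cR_j$.
For each $i\ne k$, choose unit vectors $a_i,b_i$ with $s_i:=a_i^\top\Delta_{ii}b_i>\gamma$, and set
\[
M_{ij}=\big(s_i^{-1}a_i^\top E_i\big)\big(\widetilde\cR_jb_j\big),\qquad i,j\ne k .
\]
This matrix has unit diagonal and rank at most $\min\{N,hd_u\}$.
Moreover $M_{ij}^2\le\norm{\Delta_{ij}}_F^2/\gamma^2\le\rho_{ij}$, so $c_{ij}\ge\min\{1,M_{ij}^2\}$.
Lemma~\ref{lem:rank} gives (b).

\paragraph{Step 4: The gain bound in (c).}
Again take $n=h+1$.
From $\cR_{kj}^{-1}=\cR_{ki}^{-1}+(\cK_i-\cK_j)\cP_k$ and $\cP_k\cR_{ki}=\cG_{ii}+D_{ii}$ we obtain
\[
D_{ii}=D_{ij}\cR_{kj}^{-1}\cR_{ki}=D_{ij}\big(I+(\cK_i-\cK_j)(\cG_{ii}+D_{ii})\big).
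\]
Let $s=\opnorm{D_{ii}}$, so that $s>\gamma$.
Since $\opnorm{\cG_{ii}}\le\Lambda$,
\[
\opnorm{D_{ij}}\ge\frac s{1+\kappa(\Lambda+s)}\ge\frac\gamma\chi .
\]
For this window, $h\norm{\Delta_{ij}}_F^2\ge\norm{D_{ij}}_F^2\ge\gamma^2/\chi^2$.
If $\tau\ge2hn_0$, then $\tau-h\ge hn_0$, and so $\rho_{ij}\ge1/\chi^2$.
As $\chi\ge1$, this gives $c_{ij}\ge1/\chi^2$.

\subsection{The bound along an edge}
Let $j\to i$, and let $a$ be the vector that Definition~\ref{def:graph} provides for the alternative $k$.
Take $n=h+1$, and let $r$ be the inner product of $a$ with the last block of $\cS_{ij}\widetilde Y$.

Under $Q_i$, the terms of~\eqref{eq:noise} with $l=j$ and $s=h$ are independent.
So $r$ is centered with variance at most $\sigma^2$.
Under $Q_k$, by~\eqref{eq:alt} and~\eqref{eq:resolvent}, the coefficient of $U$ in $r$ is $[a^\top(G_{[k,j]}-G_{[i,j]}),0]$, which has norm greater than $\gamma$.
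Lemma~\ref{lem:gauss} gives $\BC(Q_i,Q_k)\le(1+1/(2n_0))^{-1/4}$ for every history.

An episode of length $\tau\ge2hn_0$ contains $n_0$ consecutive windows of length $h+1$.
Apply~\eqref{eq:bc} to each of them, and use $\BC\le1$ for the remaining steps.
The total factor is at most
\[
(1+1/(2n_0))^{-n_0/4}\le(3/2)^{-1/4}<19/20 .
\]
We may therefore set $c_{ij}=1$, which completes (c).\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}
Let $\cH_\ell$ be the history just before $j_\ell$ is drawn, and let $\Phi_\ell=\sum_{i\ne i_\star}\phi_{i,\ell\tau}$.
Then $\Phi_0=N-1$ and $p_{\ell,i_\star}=1/(1+\Phi_\ell)$.
Note that $1\le m\le N$, and that $\tau\ge h+n_0$ for both choices of $\tau$.

\subsection*{Part 1: Sample complexity}
\paragraph{Step 1: Drift.}
We drop the index $\ell$ from $p$, $q$ and $\epsilon$.
Let $\tilde p_i=p_i/(1-p_{i_\star})$ for $i\ne i_\star$.
Proposition~\ref{prop:eval} gives
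\[
\psi_\ell:=\Phi_\ell-\EE[\Phi_{\ell+1}\mid\cH_\ell]\ge\frac{\bar c\,\Phi_\ell}{20},\qquad \bar c=\sum_{i\ne i_\star}\tilde p_i\sum_jq_jc_{ij}.
\]
Since $q\ge p/2$, property (a) gives $\bar c\ge p_{i_\star}/2$.
We claim that also $\bar c\ge1/(8m)$, and check each term in the definition of $m$.
\begin{itemize}[itemsep=2pt]
\item With $d=\min\{N,hd_u\}$, properties (a) and (b) give $\bar c\ge\frac12\big(p_{i_\star}+\frac{1-p_{i_\star}}{4d}\big)\ge\frac1{8d}$.
\item If $\tau=2hn_0$, property (c) gives $\bar c\ge1/\chi^2$.
\item If $\tau=2hn_0$, then $\bar c\ge1/(8\,\dom)$.
Indeed, if $\max_ip_i\le\frac12$, then $\epsilon=\frac12$, and (c) gives $\sum_jq_jc_{ij}\ge\frac12\sum_{j:\,j\to i}\pi_j\ge1/(2\,\dom)$ for each $i$.
If $p_{i_\star}>\frac12$, then $\bar c\ge\frac14$.
If $p_i>\frac12$ for some $i\ne i_\star$, then $\bar c\ge\tilde p_iq_ic_{ii}\ge\frac18$.
\end{itemize}
Only the last item uses the choice of $\pi$, which accounts for the final sentence of the theorem.
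We have shown that
\begin{equation}\label{eq:drift}
\psi_\ell\ge\max\Big\{\frac{\Phi_\ell}{40(1+\Phi_\ell)},\ \frac{\Phi_\ell}{160m}\Big\}.
\end{equation}
When $\Phi_\ell>1$, this gives $m\le80m\psi_\ell$ and $\Phi_\ell\le160m\psi_\ell$.
Hence
\begin{equation}\label{eq:cases}
\psi_\ell\ge\frac{\Phi_\ell}{80}\quad\text{if }\Phi_\ell\le1,\qquad\qquad \psi_\ell\ge\frac{m+\Phi_\ell}{240m}\quad\text{if }\Phi_\ell>1 .
\end{equation}

\paragraph{Step 2: Contraction.}
Let $f(x)=\min\{(m+1)x,\ m+x\}$.
The first expression attains the minimum for $x\le1$, and the second for $x>1$.
Bound $f(\Phi_{\ell+1})$ by the expression that attains the minimum at $\Phi_\ell$.
In both cases~\eqref{eq:cases} gives
\[
\EE[f(\Phi_{\ell+1})\mid\cH_\ell]\le\Big(1-\frac1{240m}\Big)f(\Phi_\ell).
\]
Since $\min\{1,x\}\le f(x)/(m+1)$ and $f(\Phi_0)\le2N$, our choice of $L$ yields
\begin{equation}\label{eq:tail}
\EE\min\{1,\Phi_L\}\le\frac{2N}m\,e^{-L/(240m)}\le\frac\delta{80}.
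\end{equation}

\paragraph{Step 3: No further mistakes.}
We have $\epsilon_\ell\le1-p_{\ell,i_\star}$.
By~\eqref{eq:drift},
\[
\PP(j_\ell\ne i_\star\mid\cH_\ell)\le2(1-p_{\ell,i_\star})=\frac{2\Phi_\ell}{1+\Phi_\ell}\le80\,\psi_\ell .
\]
Take expectations given $\cH_L$ and sum over $\ell\ge L$.
The right side telescopes, so $\PP(L_\star>L\mid\cH_L)\le80\Phi_L$.
Also, $i_\star$ is the unique maximizer of the likelihood whenever $\Phi_L<1$.
The conclusion of (a) therefore fails with probability at most $\EE\min\{1,80\Phi_L\}$, which is at most $\delta$ by~\eqref{eq:tail}.

\paragraph{Step 4: The stopping rule.}
For $i\ne i_\star$, the ratio $W_{i,\ell\tau}/W_{i_\star,\ell\tau}$ is a nonnegative martingale of mean one.
By Ville's inequality, it ever reaches $N/\delta$ with probability at most $\delta/N$.
Hence the rule errs with probability at most $\delta$.

Put $\theta=\sqrt{\delta/N}$.
The stopping condition holds whenever $\Phi_\ell\le\theta$, so $\Phi_\ell>\theta$ for $\ell<\hat L$.
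The function
\[
F(x)=160\log(1+x/\theta)+240\,m\log(1+x/m)
\]
is nonnegative and concave on $[0,\infty)$.
For $\Phi_\ell>\theta$, concavity and~\eqref{eq:cases} give
\[
F(\Phi_\ell)-\EE[F(\Phi_{\ell+1})\mid\cH_\ell]\ge\Big(\frac{160}{\theta+\Phi_\ell}+\frac{240m}{m+\Phi_\ell}\Big)\psi_\ell\ge1 .
\]
Optional stopping yields $\EE\hat L\le F(N-1)\le160\log(N/\theta)+240m\log(1+N/m)$.
Finally, $160\log(N/\theta)=240\log N+80\log(1/\delta)$ and $\log N\le m\log(1+N/m)$.
This proves (b).

\subsection*{Part 2: Finite gain}
The algorithm does not depend on $\delta$, so (a) implies that $L_\star<\infty$ almost surely.
The rest is a pathwise argument, as in~\cite{sj26b}.
Let $T'=\tau L_\star$.
For $t\le T'$ we have $\norm{\xi_t}\le R_2\sum_{s<t}R_1^{t-1-s}\norm{\zeta_s}$.
Young's convolution inequality and $\sum_{s<T'}R_1^s\le R_1^{T'}$ give
\[
\sum_{t\le T'}\norm{\xi_t}^2\le R_2^2R_1^{2T'}\sum_{t<T'}\norm{\zeta_t}^2 .
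\]
From time $T'$ on, the loop is $M_{[i_\star,i_\star]}$.
Separating its free and forced responses and applying Young's inequality again,
\[
\sum_{T'<t\le T}\norm{\xi_t}^2\le2\Gamma^2\norm{\xi_{T'}}^2+2\Gamma^2R_2^2\sum_{T'\le t<T}\norm{\zeta_t}^2 .
\]
Bound $\norm{\xi_{T'}}^2$ by the first display, add the two displays, and use $\norm{x_t}\le\norm{\xi_t}$.
This proves (c).\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}
\subsection{The instances}
Split $[N]$ into $m$ groups, each of size at least $n=\lfloor N/m\rfloor\ge N/(2m)$.
Let $b(i)\in[m]$ be the group of $i$.
The graph will be the union of the cliques on the groups, for which $\alpha=\dom=m$.
Let $e_0,\dots,e_N$ and $f_0,\dots,f_m$ be the standard bases of $\RR^{N+1}$ and $\RR^{m+1}$.
Take $\sigma_u=\sigma_w=\sigma_\eta=1$, static controllers, and
\[
A_i=A,\qquad C_i=I,\qquad B_i=e_0f_0^\top+\frac g{\sqrt m}\,e_if_{b(i)}^\top,\qquad \check D_j=\sqrt m\,f_{b(j)}e_0^\top .
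\]
Thus controller $j$ amplifies output $0$ into the input channel of its group, and plant $i$ passes that channel weakly to output $i$.

\paragraph{Instance (a).}
Take $A=0$, $g=\gamma$ and $h=2$.
Then $A_{[i,j]}=\gamma\,\II\{b(i)=b(j)\}\,e_ie_0^\top$ has square zero and $\opnorm{B_i}=1$.
So $\Lambda=2$ meets all the norm requirements of Assumption~\ref{as:main} and Definition~\ref{def:graph}.
The row $e_i^\top G_{[k,j]}$ vanishes for $k\ne i$.
For $k=i$ and $b(i)=b(j)$, it has norm $\gamma\sqrt{1+1/m}$.
The direction $a=e_i$ therefore verifies Assumption~\ref{as:main} and all edges of the cliques.

We may take $\sigma_r^2=1$ and $\sigma_\omega^2=2$, so $n_0=\lceil13/\gamma^2\rceil$.
Finally, $hd_u=2(m+1)\le3m$ and $\chi\le1+3\sqrt{2m}\le5\sqrt m$.

\paragraph{Instance (b).}
Take $\lambda=1-1/h$, $A=\mathrm{diag}(\lambda,1,\dots,1)$ and $g=14\gamma h^{-3/2}<5$.
Append $N$ further input blocks $\bar v^1,\dots,\bar v^N\in\RR^{N+1}$, which we call private.
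The state of plant $i$ receives the extra term $\varepsilon\bar v^i_t$, where $\varepsilon=\delta/(N+1)$.
Controller $j$ adds the feedback $\varepsilon^{-1}(2e_je_0^\top-A)y_t$ to block $\bar v^j$ and none to the other private blocks.
Then
\[
A_{[j,j]}=(g+2)e_je_0^\top,\qquad A_{[i,j]}=A+g\,\II\{b(i)=b(j)\}\,e_ie_0^\top\quad(i\ne j).
\]
Each mismatched loop has eigenvalue $1$.
Each $A_{[j,j]}$ has square zero and norm at most $7$, and the input matrices have norm at most $4$.
So the matched $\mathcal H_\infty$ norms are at most $32$.
We set $\Lambda=32\sqrt h$.

For $s<h$, the number $e_i^\top A_{[k,j]}^se_0$ is an entry of the row $e_i^\top G_{[k,j]}$.
It vanishes if $k\ne i$.
If $k=i=j$ and $s=1$, it equals $g+2>\gamma$, which verifies Assumption~\ref{as:main}.
If $k=i\ne j$ and $b(i)=b(j)$, it equals $g\sum_{r<s}\lambda^r\ge gs/\mathrm e$.
The squares of these entries sum to at least $g^2(h-1)^3/(3\mathrm e^2)\ge g^2h^3/(24\mathrm e^2)>\gamma^2$.
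In the same case,
\[
\sum_{s=0}^h\norm{e_i^\top A_{[i,j]}^s}^2\le h+1+g^2h^3\le h+197\le\Lambda^2 .
\]
So $a=e_i$ verifies the edges of the cliques.
Predicting the next state with $y_t$ in place of $x_t$ leaves the error $w_t-A\eta_t$, so we may take $\sigma_r^2=2$.
Since $\omega_t=w_t+(A_{[i,j]}-A)\eta_t$, we may take $\sigma_\omega^2=65$.
Hence $n_0\asymp h/\gamma^2$.

\subsection{Supervisors that answer at a fixed time}
In instance (b) we may assume $T\le\sqrt n/8$, since otherwise the claim holds.
All laws below are laws of the full record up to time $T$, including the states and the supervisor's randomness.
Let $P_i$ be the law under plant $i$.
Let $P_i'$ be the law when the private input of plant $i$ is disconnected, so that $P_i'=P_i$ in instance (a).
Let $P_0$ be the law when, in addition, $B_i$ is replaced by $e_0f_0^\top$.
Put
\[
\vartheta_{b,t}=\frac g{\sqrt m}f_b^\top\bar u_t\quad(b\in[m]),\qquad \nu_{i,t}=e_i^\top(x_{t+1}-Ax_t)\quad(i\in[N]),
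\]
where $\bar u_t$ denotes the non-private inputs.
Under $P_0$, given the past and $\bar u_t$, the variables $\nu_{1,t},\dots,\nu_{N,t}$ are independent standard Gaussians.
Moreover,
\begin{equation}\label{eq:lr}
\frac{dP_i'}{dP_0}=\prod_{t<T}\exp\Big(\vartheta_{b(i),t}\,\nu_{i,t}-\tfrac12\vartheta_{b(i),t}^2\Big).
\end{equation}

\paragraph{Step 1: A neglected group.}
The signal $u_t$ is independent of $y_t$ and of the controller chosen at time $t$.
Hence
\[
\EE_0\sum_{b=1}^m\vartheta_{b,t}^2=g^2\big(1+\EE_0(e_0^\top y_t)^2\big)\le\beta,
\]
where $\beta=4\gamma^2$ in instance (a) and $\beta=g^2(2h+2)$ in instance (b).
For (b) we used that $e_0^\top x_t$ has variance at most $2/(1-\lambda^2)\le2h$.
In both instances $\beta\lesssim1/(hn_0)$.

Let $J=4\beta T/m$ and $I_b=\sum_{t<T}\vartheta_{b,t}^2$.
Markov's inequality gives $\sum_bP_0(I_b>J)\le m/4$.
The probabilities that the answer lies in group $b$ sum to $1\le m/2$.
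So there is a group $b$ for which
\[
\cA=\{\text{the answer is not in group }b,\ \ I_b\le J\}\qquad\text{satisfies}\qquad P_0(\cA)\ge1/4 .
\]
Fix a set $S$ of $n$ members of this group.
Controllers in different groups are different, so $P_i(\cA)\le\delta$ for $i\in S$.

\paragraph{Step 2: Removing the private inputs.}
In instance (b), let $\cU_i$ be the event that controller $i$ is used before time $T$.
In instance (a), let $\cU_i=\emptyset$.
In both cases $\sum_i\II\{\cU_i\}\le\sqrt n/8$.
We claim that
\begin{equation}\label{eq:private}
P_i'(\cA\setminus\cU_i)\le2\delta\qquad(i\in S).
\end{equation}
This is immediate in instance (a).
In instance (b), stop the record when controller $i$ is first selected.
Until then, the transitions under $P_i$ and $P_i'$ differ by a mean shift equal to $\varepsilon$ times the exploratory part of $\bar v_t^i$.
The Kullback--Leibler divergence between the stopped records is thus at most $T(N+1)\varepsilon^2/2\le\delta^2/2$.
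The stopped record determines whether $\cA\setminus\cU_i$ occurs, so Pinsker's inequality gives~\eqref{eq:private}.

\paragraph{Step 3: Truncated likelihood ratios.}
For $i\in S$, let $Z_i$ be the product~\eqref{eq:lr} restricted to the times $t$ with $\sum_{s\le t}\vartheta_{b,s}^2\le J$.
This condition is decided before $\nu_{i,t}$ is drawn, and $Z_i=dP_i'/dP_0$ on $\cA$.
Successive conditioning gives, for distinct $i,k\in S$,
\[
\EE_0Z_i=\EE_0[Z_iZ_k]=1,\qquad \EE_0Z_i^2\le e^J,\qquad \EE_0Z_i^{-1}\le e^J .
\]
For the last two bounds, note that $Z_i^2$ and $Z_i^{-1}$ each equal a mean-one exponential martingale times $\exp(\sum_t\vartheta_{b,t}^2)\le e^J$, with the sum over the retained times.

\paragraph{Step 4: Two lower bounds on $J$.}
Some $i\in S$ has $P_0(\cU_i)\le1/8$.
For this $i$, Cauchy--Schwarz and~\eqref{eq:private} give
\[
\tfrac1{64}\le P_0(\cA\setminus\cU_i)^2\le\EE_0\big[Z_i\II\{\cA\setminus\cU_i\}\big]\,\EE_0Z_i^{-1}\le2\delta e^J .
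\]
Hence $J\ge\log(1/\delta)-7\log2\ge\log2$.

Next, $\bar Z=\frac1n\sum_{i\in S}Z_i$ has mean $1$ and variance at most $e^J/n$ under $P_0$.
By~\eqref{eq:private} and Cauchy--Schwarz,
\[
\frac14-\sqrt{\frac{e^J}n}\le\EE_0\big[\bar Z\,\II\{\cA\}\big]\le2\delta+\frac1n\EE_0\sum_{i\in S}Z_i\II\{\cU_i\}\le2\delta+\sqrt{\frac{e^J}{\sqrt n}} .
\]
Thus $1/8\le2(e^J/\sqrt n)^{1/2}$, that is, $2J\ge\log n-16\log2$.
Combining the two bounds with $N/m\le2n$ gives
\[
\log\frac N{m\delta}\le3J+24\log2\le27J=\frac{108\,\beta T}m .
\]
Since $\beta\lesssim1/(hn_0)$, this proves both fixed-time claims.
The argument used only $\delta\le2^{-8}$.

\subsection{Supervisors that answer at a stopping time}
Consider instance (a), and assume that $\bar T=\max_i\EE_i\mathsf T$ is finite.
Force an answer at time $\lfloor2^9\bar T\rfloor$.
By Markov's inequality, the resulting supervisor is $2^{-8}$-correct.
The fixed-time bound gives
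\begin{equation}\label{eq:seq}
\bar T\gtrsim n_0m\log(1+N/m).
\end{equation}

Now take $i$ and $k$ in different groups.
The divergence between the laws of their records, stopped at $\mathsf T$, is
\[
\mathrm{KL}=\frac12\EE_i\sum_{t<\mathsf T}\big(\vartheta_{b(i),t}^2+\vartheta_{b(k),t}^2\big)
\le\gamma^2\,\EE_i\sum_{t\ge0}\II\{\mathsf T\ge t\}\Big((e_0^\top y_t)^2+\frac1m\sum_{b=1}^m(f_b^\top u_t)^2\Big).
\]
The last bracket has mean at most $4$.
It depends only on $u_{t-1},w_{t-1},\eta_t,u_t$, so it is independent of $\{\mathsf T\ge t\}$.
Hence $\mathrm{KL}\le4\gamma^2(\bar T+1)$.

The Bretagnolle--Huber inequality states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $\mathcal E$.
Applied to the event that the answer is not in group $b(i)$, it gives $\mathrm{KL}\ge\log(1/(4\delta))$.
Since~\eqref{eq:seq} implies $\bar T\gtrsim1$, we obtain $\bar T\gtrsim n_0\log(1/\delta)$.
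Together with~\eqref{eq:seq}, this completes the proof.\qed

\end{document}
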